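# SPARSE LINEAR MATRIX INEQUALITIES WITH A WELL-CONDITIONED FEASIBLE POINT: RANK IS GOVERNED BY DEGENERACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies exact low-rank solutions of a sparse linear matrix inequality (LMI) that has a positive definite feasible point. Suppose that the sparsity graph has degeneracy $d$ and maximum degree $\Delta$, and that the feasible point, scaled to unit diagonal, has its eigenvalues in $[\varepsilon,\Lambda]$. We prove that there is an exact solution of rank $O((d/\varepsilon)^2\log(2d\omega/\varepsilon))$, where $\omega=\min\{\Lambda,\Delta+1\}$. This bound does not involve the size of the matrix, the number of constraints or the treewidth. It is optimal up to a constant factor in the worst case when $d\ge2$, $\varepsilon\le1/100$ and $\omega\ge(d/\varepsilon)^{16}$. Given the feasible point, a randomized algorithm finds the solution with an expected polynomial number of real-number operations. It follows that, for each fixed condition number $\kappa>1$, a class of graphs guarantees solutions of bounded rank if and only if its degeneracy is bounded. One step of the proof is a Johnson–Lindenstrauss lemma for inner products along the edges of a graph, with $\log\Delta$ in place of $\log n$. It answers a question of Jain and Tu.

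## 1. Introduction

Let $\mathbf M_1,\dots,\mathbf M_p$ be real symmetric $n\times n$ matrices, and consider the problem

$$\text{find }\ \mathbf X\succeq0\quad\text{subject to}\quad \operatorname{trace}\{\mathbf M_k\mathbf X\}\le a_k,\quad k=1,\dots,p. \tag{1.1}$$

Its sparsity graph $\mathcal G$ joins two distinct indices $u,v$ if some $\mathbf M_k$ has a nonzero $(u,v)$ entry. Madani, Sojoudi, Fazelnia and Lavaei [1] asked how the least rank of a solution depends on $\mathcal G$, and whether a low-rank solution can be found without an expensive graph analysis. From a positive definite feasible point $\mathbf X^{\rm ref}$ and a tree decomposition of width $t$, their convex program produces a solution of rank at most $t+1$.

Many sparse graphs, however, have large treewidth. The objective of this paper is to show that treewidth can be replaced by a mere bound on edge density once the positive definiteness of $\mathbf X^{\rm ref}$ is quantified.

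**1.1. Low-rank Positive Semidefinite Matrix Completion.** A *completion* of $\mathbf X^{\rm ref}$ is a positive semidefinite matrix that agrees with $\mathbf X^{\rm ref}$ on the diagonal and on the edges of $\mathcal G$. Every completion solves (1.1), including any equality constraints.

Two general rank bounds are known. The bound of Barvinok [2] and Pataki [3] is of the order of the square root of the number of constraints. The other bound is $\operatorname{tw}(\mathcal G)+1$ [4, 1], with an extension to sparse plus low-rank data in [5]. The worst-case minimum rank of a completion is called the Gram dimension of $\mathcal G$. It is minor-monotone and unbounded on planar graphs [4]. By the excluded grid theorem [6], it is therefore bounded on a class of graphs exactly when the treewidth is bounded.

The degeneracy $d$ of $\mathcal G$ is the largest minimum degree of a subgraph. It is at most the treewidth and at most the maximum degree $\Delta$, and it can equal 2 while both of these are arbitrarily large. Let $\mathbf C$ be $\mathbf X^{\rm ref}$ scaled to unit diagonal. Suppose that $\varepsilon\mathbf I\preceq\mathbf C\preceq\Lambda\mathbf I$ with $\varepsilon>0$, and define

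$$\omega=\min\{\Lambda,\Delta+1\},\qquad \rho=1+\max_u\sum_{v:\,uv\text{ is an edge}}C_{uv}^2. \tag{1.2}$$

Then $\rho\le\omega$. Our main result, Theorem 5.3, constructs completions of rank

$$O\Big(\frac{d^2}{\varepsilon^2}\log\frac{2d\omega}{\varepsilon}\Big)\qquad\text{and}\qquad O\Big(\frac{d^{5/2}}{\varepsilon^{5/2}}\log\frac{2d\rho}{\varepsilon}\Big). \tag{1.3}$$

The second bound needs no control of the largest eigenvalue or the maximum degree. Neither construction uses a tree decomposition.

Section 6 gives two converses. First, every graph has data arbitrarily close to the identity that require rank at least $d/2+1$. Hence degeneracy characterizes bounded rank for well-conditioned data, just as treewidth does for arbitrary data. Second, the first bound in (1.3) has the right order in all three parameters when $d\ge2$, $\varepsilon\le1/100$ and $\omega\ge(d/\varepsilon)^{16}$.

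**1.2. Rank Reduction and Dimension Reduction.** Random projections [7, 8] reduce the rank, but they satisfy the constraints only approximately, and the rank grows with the logarithm of the problem size. For relative errors in distances, Jain and Tu [9] showed that this growth persists even if only the edges of a graph of maximum degree 3 must be preserved. They asked whether it disappears for point sets of bounded aspect ratio. Corollary 7.2 shows that it does.

Size-independent bounds are known for the objective gap at second-order critical points of factorized semidefinite programs [10, 11]. The closest work is that of Liu, Ma and Zhang [11], who bound the gap at rank $r$ by $(\Delta+1)/(r-\Delta-1)$ times the range of the objective. Their off-diagonal constraints are intervals containing zero, so prescribed nonzero entries are not covered.

Our proof borrows several ideas. Projecting a common random direction away from the vectors at a vertex and its neighbors is the device used in [11]. Constrained walks, and steps orthogonal to the gradient of an exponential potential, come from discrepancy theory [12, 13]. Placing random vectors one vertex at a time goes back to [14]. The counting argument in Theorem 6.3 follows Larsen and Nelson [15]; see also [16].

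**1.3. Simple Illustrative Examples.** Let $\mathcal G$ be the complete graph on $N\ge3$ hubs, with each edge $ij$, $i<j$, subdivided by a vertex $(ij)$. Its degeneracy is 2, while its Gram dimension is at least $N$. Prescribe a unit diagonal, the entry $a>0$ between $(ij)$ and $i$, and the entry $-a$ between $(ij)$ and $j$. For $r\ge3$, a completion of rank at most $r$ exists exactly when $\mathbb R^r$ contains $N$ unit vectors at mutual distances at least $2a$.

EXAMPLE 1. Let $a=1/(2\sqrt2)$. These data come from the average of $\mathbf I$ and the Gram matrix of the vectors $e_i$ and $(e_i-e_j)/\sqrt2$, so we may take $\varepsilon=1/2$. A volume argument shows that the rank is $\Omega(\log N)$. Thus $d$ and $\varepsilon$ alone do not bound the rank.

EXAMPLE 2. Let $a=1/(2\sqrt N)$. Filling the free entries with zeros gives a matrix with eigenvalues in $[1/2,3/2]$. Rank 3 now suffices, because the unit sphere of $\mathbb R^3$ contains $N$ points at mutual distances at least $N^{-1/2}$. However, for large $N$ every solution of bounded rank has nearly parallel hubs. A general construction must therefore tolerate ill-conditioned neighborhoods, to an extent that depends on the size of the data. This is the subject of Section 4.

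## 2. Notations and Definitions

The graph $\mathcal G$ has vertex set $V=\{1,\dots,n\}$ and at least one edge. The set of neighbors of $v$ is $\mathcal N(v)$. The Euclidean norm is $|\cdot|$, the standard basis vectors are $e_i$, and logarithms are natural unless a base is shown. All implied constants are absolute.

DEFINITION 2.1. *The degeneracy of $\mathcal G$ is the least integer $d$ such that every nonempty subgraph has a vertex of degree at most $d$.*

Repeatedly deleting such a vertex shows two facts. Every set $S\subseteq V$ spans at most $d|S|$ edges, and the edges can be oriented with all out-degrees at most $d$.

DEFINITION 2.2. *The correlation matrix of $\mathbf X^{\rm ref}\succ0$ is the matrix $\mathbf C$ with entries $C_{uv}=X^{\rm ref}_{uv}/\sqrt{X^{\rm ref}_{uu}X^{\rm ref}_{vv}}$.*

If $\varepsilon\mathbf I\preceq\mathbf C\preceq\Lambda\mathbf I$, then $\varepsilon\le1\le\Lambda$. The inequality $\rho\le\omega$ follows from $|C_{uv}|\le1$ and $\mathbf C^2\preceq\Lambda\mathbf C$.

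Running times count operations on real numbers: arithmetic, comparisons, elementary functions, and uniform or Gaussian random draws. No claim is made about bit complexity.

## 3. Approximate Solutions via a Constrained Random Walk

In this section, the rows of a matrix are compressed while their inner products along edges are nearly preserved. The columns are processed from left to right. The cost at a vertex depends on how many of its neighbors have started by the time it finishes.

DEFINITION 3.1. *For $\mathbf L\in\mathbb R^{n\times m}$, let $W_v$ be the set of all $w\in\mathcal N(v)$ such that $L_{wj}\ne0$ and $L_{vj'}\ne0$ for some $j\le j'$. The overlap of $\mathbf L$ is $\max_v|W_v|$.*

THEOREM 3.2. *Let $\mathbf L$ have rows $\ell_v$ of norm at most 1 and overlap at most $D$, where $D\ge1$. Let $H_v\subseteq\mathcal N(v)$ be sets of size at most $h$, let $0<\tau\le1$, and put*

$$r=\lceil 4h/\tau+128\log(2D)/\tau^2\rceil .$$

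*There are vectors $y_v\in\mathbb R^r$ such that:*

*a) $|y_v|\le|\ell_v|$ for every $v$.*

*b) $|\langle y_u,y_v\rangle-\langle\ell_u,\ell_v\rangle|\le\tau$ if $u=v$ or $uv$ is an edge.*

*c) $\langle y_u,y_v\rangle=\langle\ell_u,\ell_v\rangle$ if $u\in H_v$ and $v\notin W_u$.*

*They can be found in expected time polynomial in $n$, $m$ and $r$.*

*Proof.* Set $\beta=\tau r/16$ and $K=4n^2r^2$. Start with $y_v=0$, and with $\mu_{vw}=0$ for all $w\in\mathcal N(v)$. For $j=1,\dots,m$, perform the following step $K$ times.

1. For each $v$, let $f_v=\sum_{w\in W_v}\sinh(\beta\mu_{vw})\,y_w$. Let $\mathbf\Pi_v$ be the orthogonal projection onto the vectors orthogonal to $y_v$, to $f_v$, and to all $y_u$ with $u\in H_v$.
2. Draw one index $i$ uniformly from $\{1,\dots,r\}$, and set $z_v=K^{-1/2}L_{vj}\mathbf\Pi_ve_i$ for every $v$.
3. Add $\langle z_v,y_w\rangle$ to each $\mu_{vw}$. Then add $z_v$ to each $y_v$.

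Let $Q_{uv}$ be the sum of $\langle z_u,z_v\rangle$ over the steps performed. Since $z_v\perp y_v$, at all times we have

$$|y_v|^2=Q_{vv}\le|\ell_v|^2,\qquad \langle y_u,y_v\rangle=\mu_{uv}+\mu_{vu}+Q_{uv}\quad\text{for every edge }uv. \tag{3.1}$$

This proves Part (a).

If $u\in H_v$, then $\mu_{vu}$ remains zero. If also $v\notin W_u$, then $y_v=z_v=0$ whenever $z_u\ne0$, so $\mu_{uv}=Q_{uv}=0$. In that case $\ell_u$ and $\ell_v$ have disjoint supports. Both sides in Part (c) are therefore zero.

For Part (b), consider $Q_{uv}$ first. Given the past, the mean of $\langle z_u,z_v\rangle$ is $L_{uj}L_{vj}\operatorname{trace}\{\mathbf\Pi_u\mathbf\Pi_v\}/(rK)$. Each projection has corank at most $h+2$, so the trace lies in $[r-2h-4,\,r]$. Since $\sum_j|L_{uj}L_{vj}|\le1$, the sum of these conditional means is within $(2h+4)/r$ of $\langle\ell_u,\ell_v\rangle$. The difference between $Q_{uv}$ and this sum is a martingale whose final variance is at most $\sum_jL_{uj}^2L_{vj}^2/K\le1/K$.

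Next, for $W_v\neq\emptyset$, define $\Phi_v=\sum_{w\in W_v}\cosh(\beta\mu_{vw})$. Its initial value is at most $D$. For $|\eta|\le1$, one has

$$\cosh(a+\eta)\le(1+\eta^2)\cosh a+\eta\sinh a .$$

Apply this with $\eta=\beta\langle z_v,y_w\rangle$, noting that $|\eta|\le\beta/\sqrt K\le1$. The linear terms add up to $\beta\langle z_v,f_v\rangle=0$. Hence one step multiplies $\Phi_v$ by at most $1+\beta^2\xi_v$, where

$$\xi_v=\sum_{w\in W_v}\frac{\cosh(\beta\mu_{vw})}{\Phi_v}\langle z_v,y_w\rangle^2 .$$

We have $0\le\xi_v\le L_{vj}^2/K$, and the conditional mean of $\xi_v$ is at most $L_{vj}^2/(rK)$. The sum of $\xi_v$ over all steps is thus at most $1/r$ plus a martingale with final variance at most $1/K$.

At most $2n^2$ martingales have been introduced. By Chebyshev's inequality, with probability at least $1/2$ all of them end with absolute value at most $1/r$. In that event $\Phi_v\le D\exp(2\beta^2/r)$, and so

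$$|\mu_{vw}|\le\frac{\log(2D)}{\beta}+\frac{2\beta}{r}\le\frac\tau4\qquad\text{for }w\in W_v .$$

For $w\notin W_v$ we have $\mu_{vw}=0$. By (3.1), the error in Part (b) is at most $\tau/2+(2h+5)/r\le\tau$. Part (b) can be checked directly, so the walk is repeated until it holds. □

## 4. Exact Solutions for Small Off-Diagonal Data

The next theorem will remove the errors left by the walk. It allows vertices of arbitrarily large degree, provided that most of their entries are very small.

THEOREM 4.1. *Let $\mathcal G$ have degeneracy at most $d$, and assign a real number $b_{uv}$ to each edge. Put $s_{uv}=32d\,|b_{uv}|$. Suppose that $s_{uv}\le1$ for every edge and that, for some $B\ge1$,*

$$\sum_{v\in\mathcal N(u)}s_{uv}^6\le B\qquad\text{for every }u .$$

*Then there are unit vectors $q_v\in\mathbb R^r$, with $r=O(d^2\log(2dB))$, such that $\langle q_u,q_v\rangle=b_{uv}$ on every edge. They can be found in expected time polynomial in $n$ and $r$.*

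*Proof.* Set

$$h=4d,\qquad \nu=2\lceil\log_2(11hB)\rceil,\qquad g=h\nu,\qquad r=2h+2g+hg .$$

*Step 1: ordering the vertices.* We remove the vertices one at a time. For a removed vertex $w$, let $A_w$ be the set of its neighbors that were still present at its removal. We maintain $|A_w|\le h$. If $S$ is the set of remaining vertices, define the load of $v\in S$ as

$$\sum_{w\notin S:\ v\in A_w}\ \ \sum_{u\in A_w\cap S}s_{wu}^6 .$$

The loads add up to at most $hB|S|$, and the degrees within $S$ add up to at most $2d|S|$. Thus fewer than half of the vertices of $S$ have load above $2hB$, and fewer than half have degree above $h$ within $S$. Remove a vertex of neither kind.

Relabel the vertices in reverse order of removal. Then $A_w=\{u\in\mathcal N(w):u<w\}$. For $v\in A_w$, define $\sigma_{wv}=\max\{s_{wu}:u\in A_w,\ u\le v\}$. The bound on the load of $v$ at its removal gives

$$\sum_{w:\ v\in A_w}\sigma_{wv}^6\le2hB. \tag{4.1}$$

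We now choose $q_1,\dots,q_n$ in turn. The unit vector $q_v$ must satisfy $\langle q_u,q_v\rangle=b_{uv}$ for $u\in A_v$. We also require, for every $w$ with $v\in A_w$, that

$$\operatorname{dist}\big(q_v,\ \operatorname{span}\{q_u:u\in A_w,\ u<v\}\big)^2\ge(\sigma_{wv}/2)^{1/h}. \tag{4.2}$$

Assume that $q_1,\dots,q_{v-1}$ have been chosen in this way.

*Step 2: the linear equations have a short solution.* Write $A_v=\{u_1<\dots<u_k\}$, $\sigma_j=\sigma_{vu_j}$ and $\sigma_0=0$. The sequence $\sigma_j$ is nondecreasing and bounded by 1. Let $z=\sum_j\lambda_jq_{u_j}$ for arbitrary real $\lambda_j$.

Fix $t\in\{1,\dots,k\}$, and project $q_{u_t},\dots,q_{u_k}$ onto the orthogonal complement of $q_{u_1},\dots,q_{u_{t-1}}$. Let $\mathbf\Gamma$ be the Gram matrix of these projections. Its determinant is a product of squared Gram–Schmidt distances. Condition (4.2) at the vertices $u_t,\dots,u_k$ gives

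$$\det\mathbf\Gamma\ge\prod_{j\ge t}(\sigma_j/2)^{1/h}\ge\sigma_t/2 .$$

The trace of $\mathbf\Gamma$ is at most its order. By the arithmetic–geometric mean inequality, the product of all its eigenvalues except the smallest is at most $e$. Hence $\lambda_{\min}(\mathbf\Gamma)\ge\sigma_t/(2e)$, which yields

$$\sigma_t\sum_{j\ge t}\lambda_j^2\le2e|z|^2 .$$

Summation by parts and the inequality $\sigma_t^2-\sigma_{t-1}^2\le2\sigma_t(\sigma_t-\sigma_{t-1})$ now give

$$\sum_j\sigma_j^2\lambda_j^2=\sum_t(\sigma_t^2-\sigma_{t-1}^2)\sum_{j\ge t}\lambda_j^2\le4e|z|^2 .$$

Since $|b_{vu_j}|\le\sigma_j/(8h)$, the Cauchy–Schwarz inequality shows that

$$\Big(\sum_j\lambda_jb_{vu_j}\Big)^2\le\frac{h\cdot4e}{64h^2}|z|^2\le\frac{|z|^2}{4h}.$$

Thus $z\mapsto\sum_j\lambda_jb_{vu_j}$ is a well-defined linear functional on the span of the $q_{u_j}$. It is represented by a vector $\bar q$ in that span, with $\langle\bar q,q_{u_j}\rangle=b_{vu_j}$ and $|\bar q|^2\le1/(4h)$. If $A_v$ is empty, take $\bar q=0$. Bernoulli's inequality gives $1-|\bar q|^2\ge2^{-1/(2h)}$.

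*Step 3: a random extension satisfies (4.2).* Let $E$ be the orthogonal complement of $\{q_u:u\in A_v\}$ in $\mathbb R^r$. Draw $\zeta$ uniformly from the unit sphere of $E$, and set

$$q_v=\bar q+\sqrt{1-|\bar q|^2}\;\zeta .$$

This is a unit vector with the prescribed inner products.

Fix $w$ with $v\in A_w$ and $\sigma_{wv}>0$, since otherwise (4.2) is trivial. Let $E'$ consist of the vectors in $E$ orthogonal to all $q_u$ with $u\in A_w$ and $u<v$. Let $Z$ be the squared length of the projection of $\zeta$ onto $E'$. Because $\bar q\perp E'$, the left side of (4.2) is at least $2^{-1/(2h)}Z$. A failure of (4.2) therefore implies $Z<(\sigma_{wv}/\sqrt2)^{1/h}$.

Put $a=\dim E$ and $a'=\dim E'$, so that $a-a'\le h$ and $a'\ge r-2h$. The variable $Z$ has the beta distribution with parameters $a'/2$ and $(a-a')/2$, or equals 1 if $a=a'$. In both cases,

$$\mathbb E\,Z^{-g}=\prod_{i=1}^g\frac{a-2i}{a'-2i}\le\Big(1+\frac{h}{r-2h-2g}\Big)^g\le e .$$

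By Markov's inequality and $\nu\ge6$, the probability of failure for $w$ is at most

$$e\,(\sigma_{wv}/\sqrt2)^\nu\le e\,2^{-\nu/2}\sigma_{wv}^6 .$$

By (4.1), these probabilities add up to at most $2ehB\,2^{-\nu/2}\le1/2$. We redraw $\zeta$ until (4.2) holds for all $w$. This completes the induction. □

## 5. Low-Rank Solutions via Degeneracy

An exact factorization of $\mathbf C$ may have overlap $\Delta$. In this section we build approximate factorizations in which vertices of large degree finish before most of their neighbors start. We then combine Theorems 3.2 and 4.1.

Throughout, $\mathcal G$ has degeneracy $d$, the correlation matrix satisfies $\varepsilon\mathbf I\preceq\mathbf C\preceq\Lambda\mathbf I$, and $0<\tau\le1/2$. Let $x_v\in\mathbb R^n$ be vectors with Gram matrix $\mathbf C-\frac\varepsilon2\mathbf I$. They span $\mathbb R^n$ and satisfy

$$|x_v|^2=1-\frac\varepsilon2\ge\frac12,\qquad\sum_v\langle z,x_v\rangle^2\le\Lambda|z|^2\quad\text{for all }z. \tag{5.1}$$

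A matrix $\mathbf L$ with rows $\ell_v$ is called a *$(D,B_0)$-schedule* if its overlap is at most $D$, if $|\ell_v|\le|x_v|$ for all $v$, and if the edge errors $\delta_{uv}=C_{uv}-\langle\ell_u,\ell_v\rangle$ satisfy

$$|\delta_{uv}|\le\tau,\qquad\sum_{v\in\mathcal N(u)}\delta_{uv}^6\le B_0\quad\text{for all }u .$$

The choice $\ell_v=x_v$ gives a $(\Delta,0)$-schedule.

LEMMA 5.1. *There is a $(D,60\Lambda)$-schedule with $D=4d\Lambda/\tau^2$.*

*Proof.* For $S\subseteq V$, let $\mathbf P_S$ be the orthogonal projection onto $\operatorname{span}\{x_u:u\in S\}$. Define

$$T(S)=\{v:|\mathbf P_Sx_v|>\tau\},\qquad F(S)=\{v\in T(S):|\mathcal N(v)\cap T(S)|>D\}.$$

By (5.1), we have $S\subseteq T(S)$ and $|T(S)|\le\Lambda|S|/\tau^2$. Counting the edges within $T(S)$ gives $|F(S)|\le2d|T(S)|/D\le|S|/2$.

Put $S_0=V$ and $S_{k+1}=F(S_k)$. Both $T$ and $F$ preserve inclusion, and $S_1\subseteq S_0$. Hence the sets $S_k$ decrease, and they eventually become empty. Write $\mathbf P_k=\mathbf P_{S_k}$, and call the range of $\mathbf P_k-\mathbf P_{k+1}$ block $k$. Choose an orthonormal basis of $\mathbb R^n$ that runs through the blocks in order of decreasing $k$. Define

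$$a(v)=\max\{k:v\in T(S_k)\},\qquad c(v)=\max\{k:v\in S_k\},$$

and let $\ell_v$ be the coordinate vector of $(\mathbf I-\mathbf P_{a(v)+1})x_v$. Clearly $|\ell_v|\le|x_v|$.

The row $\ell_v$ is supported on the blocks $k$ with $c(v)\le k\le a(v)$. Thus $w\in W_v$ implies $a(w)\ge c(v)$, that is, $w\in T(S_{c(v)})$. The vertex $v$ lies in $T(S_{c(v)})$ but not in $F(S_{c(v)})$. Hence $|W_v|\le D$.

For an edge $uv$, put $k=\min\{a(u),a(v)\}+1$. Since the projections are nested,

$$\delta_{uv}=\langle\mathbf P_kx_u,x_v\rangle=\langle x_u,\mathbf P_kx_v\rangle .$$

One of $u$ and $v$ lies outside $T(S_k)$, so $|\delta_{uv}|\le\tau$.

Finally, fix $u$ and $\alpha\in(0,1]$. For $k\le k'$ we have $|\mathbf P_kx_u-\mathbf P_{k'}x_u|^2=|\mathbf P_kx_u|^2-|\mathbf P_{k'}x_u|^2$. Divide $[0,1]$ into at most $5/\alpha^2$ intervals of length at most $\alpha^2/4$. For each interval that contains some $|\mathbf P_kx_u|^2$, select one such vector $\mathbf P_kx_u$. Every $\mathbf P_kx_u$ is then within $\alpha/2$ of a selected vector.

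If $|\delta_{uv}|>\alpha$, it follows that $|\langle z,x_v\rangle|>\alpha/2$ for some selected $z$. By (5.1), each $z$ accounts for at most $4\Lambda/\alpha^2$ vertices $v$. So at most $20\Lambda/\alpha^4$ neighbors of $u$ satisfy $|\delta_{uv}|>\alpha$, and

$$\sum_{v\in\mathcal N(u)}\delta_{uv}^6\le\int_0^16\alpha^5\,\frac{20\Lambda}{\alpha^4}\,d\alpha=60\Lambda .\qquad\square$$

LEMMA 5.2. *There is a $(D,\rho)$-schedule with $D=8d\,\theta^{R+1}$, where $\theta=2\rho/\tau^2$ and $R=\lceil3/\sqrt\tau\rceil$.*

*Proof.* Let $\mathcal H$ be the graph on $V$ formed by the edges with $|C_{uv}|>\tau$. Its maximum degree is at most $\theta/2$.

We assign integer heights $t(v)$, initially zero. As long as some vertex $v$ has more than $D$ neighbors $w$ in $\mathcal G$ with $t(w)>t(v)-R$, we *raise* it. This means that, with $k=t(v)$, every height $t(u)$ is replaced by

$$\max\{t(u),\ k+1-\operatorname{dist}_{\mathcal H}(u,v)\}.$$

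Heights never decrease, and they differ by at most 1 across every edge of $\mathcal H$.

To prove termination, let $\Psi=\sum_u\theta^{t(u)}$. For a vertex $v$ that has been raised, let $k(v)$ be its height just before it was last raised. At most $(\theta/2)^j$ vertices are at distance $j$ from $v$ in $\mathcal H$. Therefore

$$\Psi\le n+2\theta\sum_{v\text{ raised}}\theta^{k(v)} .$$

Every vertex with $k(v)=k$ belongs to $Z_k=\{u:t(u)>k-R\}$ and has more than $D$ neighbors in that set. There are thus at most $2d|Z_k|/D$ such vertices. Moreover, $\sum_{k\ge0}\theta^k|Z_k|\le\theta^R\Psi$. It follows that

$$\Psi\le n+\frac{4d\,\theta^{R+1}}{D}\Psi=n+\frac\Psi2 .$$

So $\Psi\le2n$ at all times. Since $\Psi$ starts at $n$ and each raise increases it by at least 1, the process stops after at most $n$ raises.

Define $\varphi(j)=\sqrt{2/(R+1)}\,\sin(\pi j/(R+1))$ for $1\le j\le R$, and $\varphi(j)=0$ for all other integers. Then $\varphi\ge0$, $\sum_j\varphi(j)^2=1$, and

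$$\sum_j\varphi(j)\varphi(j+1)=\cos\frac{\pi}{R+1}\ge1-\tau .$$

Let $\ell_v$ consist of the blocks $\varphi(t(v)+1-k)\,x_v$, with $k$ decreasing from $\max_ut(u)$ to $1-R$. Then $|\ell_v|=|x_v|$. Also, $w\in W_v$ implies $t(w)>t(v)-R$, so the overlap is at most $D$.

On every edge, $\langle\ell_u,\ell_v\rangle$ equals $C_{uv}$ times a factor in $[0,1]$. On the edges of $\mathcal H$, this factor is at least $1-\tau$. Hence $|\delta_{uv}|\le\min\{\tau,|C_{uv}|\}$, which gives both error bounds. □

THEOREM 5.3. *Suppose that the LMI (1.1) has a positive definite feasible point $\mathbf X^{\rm ref}$ whose correlation matrix satisfies $\varepsilon\mathbf I\preceq\mathbf C\preceq\Lambda\mathbf I$ with $\varepsilon>0$. Let $d\geq 1$ be the degeneracy of $\mathcal G$, and define $\omega$ and $\rho$ by (1.2). Then $\mathbf X^{\rm ref}$ has a completion, and hence (1.1) has a solution, of rank*

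$$O\Big(\min\Big\{\frac{d^2}{\varepsilon^2}\log\frac{2d\omega}{\varepsilon},\ \ \frac{d^{5/2}}{\varepsilon^{5/2}}\log\frac{2d\rho}{\varepsilon}\Big\}\Big). \tag{5.2}$$

*Given $\mathcal G$, $\mathbf X^{\rm ref}$, $\varepsilon$ and $\Lambda$, it can be found with an expected number of real-number operations polynomial in $n$.*

*Proof.* By diagonal scaling, it suffices to complete $\mathbf C$. Set $\tau=\varepsilon/(128d)$ and take any $(D,B_0)$-schedule. Orient $\mathcal G$ with out-degrees at most $d$, and let $H_v$ be the set of out-neighbors of $v$. Theorem 3.2 gives vectors $y_v$ in dimension

$$r_1=O\big((d/\varepsilon)^2\log(2D)\big).$$

For an edge $uv$, put $\delta'_{uv}=\langle\ell_u,\ell_v\rangle-\langle y_u,y_v\rangle$, so that $|\delta'_{uv}|\le\tau$. If $v\notin H_u\cup W_u$, then $u\in H_v$, and Part (c) of Theorem 3.2 gives $\delta'_{uv}=0$. Thus $\delta'$ is nonzero on at most $d+D$ edges at each vertex.

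Let $\gamma_v=1-|y_v|^2$. By Part (a) of Theorem 3.2 and (5.1), $\gamma_v\ge\varepsilon/2$. Define

$$b_{uv}=\frac{C_{uv}-\langle y_u,y_v\rangle}{\sqrt{\gamma_u\gamma_v}} .$$

Then

$$s_{uv}=32d\,|b_{uv}|\le\frac{|\delta_{uv}|+|\delta'_{uv}|}{2\tau}\le1,\qquad \sum_{v\in\mathcal N(u)}s_{uv}^6\le B:=\frac{B_0}{\tau^6}+d+D .$$

Theorem 4.1 gives unit vectors $q_v$ in dimension $r_2=O(d^2\log(2dB))$ with $\langle q_u,q_v\rangle=b_{uv}$ on every edge. The concatenated vectors $(y_v,\sqrt{\gamma_v}\,q_v)$ have unit length, and their inner product on each edge $uv$ is exactly $C_{uv}$. Their Gram matrix is a completion of rank at most $r_1+r_2$.

It remains to choose the schedule. The quantity $\log(2dB)$, which dominates $\log(2D)$, is

- $O(\log(2\Delta))$ for the schedule $\ell_v=x_v$;
- $O(\log(2d\Lambda/\varepsilon))$ for the schedule of Lemma 5.1;
- $O(\sqrt{d/\varepsilon}\,\log(2d\rho/\varepsilon))$ for the schedule of Lemma 5.2.

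The best of the three proves (5.2).

If $r_1+r_2\ge n$, return $\mathbf X^{\rm ref}$. Otherwise $r_1$, $r_2$ and $1/\tau$ are at most $n$, and every construction above takes expected polynomial time. □

## 6. Lower Bounds on the Rank

We first show that degeneracy is an obstruction for every graph.

THEOREM 6.1. *Let $\mathcal G$ have degeneracy $d$. There are correlation matrices arbitrarily close to $\mathbf I$ all of whose completions have rank at least $d/2+1$.*

*Proof.* Take a subgraph of minimum degree $d$, with $n'$ vertices and $m'\ge dn'/2$ edges. The data on these edges that can be realized by unit vectors in $\mathbb R^r$ form the image of a manifold of dimension $(r-1)n'$ under a smooth map. If $r<d/2+1$, this image has measure zero in $\mathbb R^{m'}$. Choose arbitrarily small edge values outside these images, and set all other off-diagonal entries to zero. □

Let $\operatorname{gd}_\kappa(\mathcal G)$ be the least $r$ such that every positive definite matrix with condition number at most $\kappa$ has a completion of rank at most $r$.

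COROLLARY 6.2. *For every $\kappa>1$ and every graph $\mathcal G$ of degeneracy $d\ge1$,*

$$d/2+1\le\operatorname{gd}_\kappa(\mathcal G)\le O\big(\kappa^2d^2\log(2\kappa d)\big).$$

*In particular, for fixed $\kappa>1$, the parameter $\operatorname{gd}_\kappa$ is bounded on a class of graphs if and only if the degeneracy is bounded on that class.*

*Proof.* The correlation matrix of a matrix with condition number at most $\kappa$ has its eigenvalues in $[1/\kappa,\kappa]$. Apply Theorems 5.3 and 6.1. □

The next theorem shows that neither the square nor the logarithm in the first bound of (5.2) can be improved in general.

THEOREM 6.3. *Let $d\ge2$ be an integer, let $0<\varepsilon\le1/100$, and let $n_0\ge(d/\varepsilon)^{16}$. There are a graph of degeneracy at most $d$ on at most $n_0$ vertices and a correlation matrix $\mathbf C\succeq\varepsilon\mathbf I$ such that every completion of $\mathbf C$ has rank $\Omega((d/\varepsilon)^2\log n_0)$. This instance satisfies $\rho\le\omega\le n_0$.*

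*Proof.* Set

$$k=\Big\lfloor\frac{d+1}3\Big\rfloor,\qquad\gamma=\frac{\varepsilon}{(1-\varepsilon)k},\qquad s=\lfloor(30\gamma)^{-2}\rfloor,\qquad N=\lfloor n_0^{1/4}\rfloor .$$

Then $d/4\le k\le d/2$, $s\ge10$ and $s=\Theta((d/\varepsilon)^2)$. Also, $N\ge\max\{s^2,\,2d,\,5/\gamma\}$.

*The instance.* Let $S_1,\dots,S_{N^2}$ be $s$-element subsets of $\{1,\dots,N\}$, to be chosen below. Let $x_j\in\mathbb R^N$ be the indicator vector of $S_j$ divided by $\sqrt s$. Form a graph $\mathcal G_0$ with vertices $u_i$ labeled by $e_i$ and vertices $v_j$ labeled by $x_j$. For each pair $(i,j)$, add two vertices $w_{ij}^\pm$, adjacent only to $u_i$ and $v_j$ and labeled by $(e_i\pm x_j)/|e_i\pm x_j|$. Let $\mathbf C_0$ be the Gram matrix of all labels.

Obtain $\mathcal G$ by replacing every vertex of $\mathcal G_0$ with a clique of size $k$ and every edge with a complete bipartite graph. It has at most $4kN^3\le n_0$ vertices, so $\omega\le\Delta+1\le n_0$. Deleting the copies of the $w_{ij}^\pm$ first shows that its degeneracy is at most $3k-1\le d$. With $\mathbf J_k$ the $k\times k$ all-ones matrix, put

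$$\mathbf C=(1-\varepsilon)\,\mathbf C_0\otimes\mathbf J_k+\varepsilon\mathbf I .$$

*A completion nearly preserves the labels' inner products.* Suppose that a completion is the Gram matrix of vectors in $\mathbb R^r$. For each vertex $a$ of $\mathcal G_0$, let $y(a)$ be the average of the vectors in its clique, divided by $\sqrt{1-\varepsilon}$. Then $|y(a)|^2=1+\gamma$, and on the edges of $\mathcal G_0$ these vectors have the inner products given by $\mathbf C_0$. In particular,

$$\langle y(w_{ij}^\pm),\ y(u_i)\pm y(v_j)\rangle=|e_i\pm x_j| .$$

Write $t=\langle e_i,x_j\rangle$. The Cauchy–Schwarz inequality gives

$$1+\gamma\pm\langle y(u_i),y(v_j)\rangle\ge\frac{1\pm t}{1+\gamma}\ge1\pm t-2\gamma .$$

Therefore

$$|\langle y(u_i),y(v_j)\rangle-\langle e_i,x_j\rangle|\le3\gamma\qquad\text{for all }i,j. \tag{6.1}$$

*Counting.* Let $r$ be the largest integer with $10^r<\binom Ns$. Fix a $\gamma$-net of the ball of radius 2 in $\mathbb R^r$ with at most $(5/\gamma)^r$ points. Say that a tuple $(z_1,\dots,z_N)$ of net points *covers* a set $S$ if the subspace

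$$\{(\langle z_i,y\rangle)_{i=1}^N:\ y\in\mathbb R^r\}$$

contains a point within $1/6$ of the indicator vector of $S$ in the maximum norm. Such points for distinct sets are at least $2/3$ apart and have norm at most $7/6$. A volume comparison inside the subspace shows that one tuple covers at most $5^r$ sets.

Given a completion of rank at most $r$, round each $y(u_i)$ to a net point $z_i$. The error in (6.1) grows to at most $5\gamma$. Since $5\gamma\sqrt s\le1/6$, the vectors $y=\sqrt s\,y(v_j)$ show that this one tuple covers every $S_j$.

Now draw the sets $S_j$ independently and uniformly. The probability that some tuple covers all of them is at most

$$\Big(\frac5\gamma\Big)^{rN}\Bigg(\frac{5^r}{\binom Ns}\Bigg)^{N^2}\le\Bigg(\frac{10^r}{\binom Ns}\Bigg)^{N^2}<1 .$$

For some choice of the sets, every completion thus has rank at least

$$r+1\ge\log_{10}\binom Ns\ge\frac s2\log_{10}N=\Omega\big((d/\varepsilon)^2\log n_0\big).\qquad\square$$

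## 7. Applications

**7.1. Sparse Semidefinite Programs.** Consider minimizing $f(\mathbf X)=\operatorname{trace}\{\mathbf M_0\mathbf X\}$ subject to (1.1), and include the pattern of $\mathbf M_0$ in $\mathcal G$. An optimal solution $\mathbf X^{\rm opt}$ is usually singular, but Theorem 5.3 applies at nearby feasible points. Let $\operatorname{diag}\{\mathbf X\}$ denote the diagonal part of $\mathbf X$.

COROLLARY 7.1. *Suppose that $\mathbf X^{\rm opt}$ exists and that a feasible point $\mathbf X^{\rm ref}\succ0$ satisfies $\mathbf X^{\rm ref}\succeq\varepsilon_0\operatorname{diag}\{\mathbf X^{\rm ref}\}$ and $\mathbf X^{\rm ref}\succeq\varepsilon_0\operatorname{diag}\{\mathbf X^{\rm opt}\}$ for some $\varepsilon_0>0$. For every $\eta\in(0,1]$, there is an exactly feasible $\mathbf X$ with*

$$f(\mathbf X)-f(\mathbf X^{\rm opt})=\eta\big(f(\mathbf X^{\rm ref})-f(\mathbf X^{\rm opt})\big),\qquad\operatorname{rank}\{\mathbf X\}=O\Big(\frac{d^2}{\eta^2\varepsilon_0^2}\log\frac{2\Delta}{\eta\varepsilon_0}\Big).$$

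*Proof.* The matrix $\mathbf X'=(1-\eta)\mathbf X^{\rm opt}+\eta\mathbf X^{\rm ref}$ is feasible, and $\mathbf X'\succeq\eta\mathbf X^{\rm ref}\succeq\eta\varepsilon_0\operatorname{diag}\{\mathbf X'\}$. Apply Theorem 5.3 to $\mathbf X'$ with $\varepsilon=\eta\varepsilon_0$, and use $d\le\Delta$. □

Theorem 5.3 and Corollary 7.1 also hold for complex Hermitian problems, such as the optimal power flow relaxation in [1]. To see this, replace $\mathbf A+\mathbf i\mathbf B$ by the real matrix $\left[\begin{smallmatrix}\mathbf A&-\mathbf B\\\mathbf B&\mathbf A\end{smallmatrix}\right]$, and replace each vertex by two nonadjacent twins. The eigenvalue bounds and $\rho$ are unchanged, while $d$ and $\Delta$ at most double. If a real completion assigns $y_v$ and $y'_v$ to the twins of $v$, then the vectors $(y_v+\mathbf iy'_v)/\sqrt2$ give a Hermitian completion of no larger rank.

**7.2. Dimension Reduction Along the Edges of a Graph.** Part (b) below gives a positive answer to Question 3.8 of Jain and Tu [9].

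COROLLARY 7.2. *Let $\mathcal G$ have maximum degree $\Delta\ge1$, let $x_v$ be points of a Euclidean space, and let $0<\eta<1$.*

*a) If $|x_v|\le1$ for all $v$, there are vectors in dimension $\lceil128\,\eta^{-2}\log(2\Delta)\rceil$ that preserve all squared norms and all inner products along edges to within an additive error $\eta$.*

*b) If all distances between the points lie in $[1,\Phi]$, there are vectors in dimension $O(\Phi^4\eta^{-2}\log(2\Delta))$ that preserve the squared length of every edge to within a factor $1\pm\eta$.*

*Proof.* Part (a) is Theorem 3.2 with $\ell_v=x_v$, $H_v=\emptyset$, $h=0$ and $D=\Delta$. For Part (b), translate one point to the origin, divide by $\Phi$, and apply Part (a) with error $\eta/(4\Phi^2)$. After scaling back, each squared edge length has changed by at most $\eta$, and it was at least 1. □

## 8. Conclusions

For an LMI with a well-conditioned feasible point, the rank that the sparsity graph can guarantee is determined, up to a polynomial, by its degeneracy. Poor conditioning enters the bound polynomially through the smallest eigenvalue and only logarithmically through the largest one. The first bound in (5.2) is optimal in the range covered by Theorem 6.3.

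Three questions remain open here. For a fixed condition number, Corollary 6.2 leaves a gap between $d$ and $d^2\log d$. The exponent $5/2$ in the second bound of (5.2) may not be optimal, although Theorem 6.3 rules out any exponent below 2. Finally, we do not know whether a single convex program with a fixed linear objective, of the kind used in [1], can attain these ranks.
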